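# Mirror Log-Sobolev Inequalities: a Characterization by Bregman Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror Langevin dynamics converges exponentially in KL divergence when the target satisfies a Log-Sobolev inequality in the Hessian metric of the mirror map. Jiang (2021) asked for a complete characterization of this condition. We give one for every $C^2$ mirror map with positive definite Hessian and every potential that is semiconvex relative to it. The inequality holds if and only if each set of small mass $p$ grows by a constant factor in its Bregman neighborhood of size $O(1/\log(1/p))$. For log-concave targets this determines the optimal constant up to a universal factor, with no dependence on the dimension and no curvature or self-concordance assumption. For self-concordant mirror maps the criterion becomes pointwise: the potential must be coercive and satisfy a mirror Polyak-Łojasiewicz inequality outside a compact set.

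## 1 Introduction

A mirror map lets a Langevin sampler follow the geometry of its target. The gain is measured by the constant in a functional inequality, and for convergence in KL divergence the relevant one is the Mirror Log-Sobolev Inequality (Mirror LSI). Jiang [17] made it the basis of an analysis of mirror Langevin algorithms for nonconvex potentials, and closed by asking for a complete characterization of it. The usual tools are poorly suited to the question. The Bakry-Émery tensor involves fourth derivatives of the mirror map, and convexity along straight lines says little about convexity along geodesics. In this paper we answer the question by working with straight lines and Bregman divergences throughout.

### 1.1 Mirror Flow and Bregman Neighborhoods

Let $\phi$ be a mirror map on an open convex set $\Omega\subset\mathbb R^d$, with Bregman divergence
$$D_\phi(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle .$$
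Along the mirror flow $\dot x=-[\nabla^2\phi(x)]^{-1}\nabla f(x)$, the objective $f$ decreases at rate $\|\nabla f\|^2_{[\nabla^2\phi]^{-1}}$. A lower bound on this rate by a multiple of the objective is a mirror Polyak-Łojasiewicz (PL) inequality.

The natural trust region for a mirror step from $x$ is $\{z:D_\phi(z,x)<t\}$. We define the *Bregman neighborhood* of a set $A$ as the union of these regions:
$$A_t=\{z\in\Omega: D_\phi(z,x)<t\text{ for some }x\in A\}.\tag{1}$$

### 1.2 Mirror Langevin Dynamics and Mirror LSI

For a target $\pi=e^{-f}$, mirror Langevin dynamics [27] is
$$d\nabla\phi(X_t)=-\nabla f(X_t)\,dt+\sqrt{2\nabla^2\phi(X_t)}\,dW_t .$$
Its Dirichlet form is $\mathcal E(g)=\int\|\nabla g\|^2_{[\nabla^2\phi]^{-1}}d\pi$. Let $\beta,\lambda\ge0$ be the largest constants such that
$$\beta\,\mathrm{Ent}_\pi(g^2)\le2\,\mathcal E(g),\qquad\lambda\,\mathrm{Var}_\pi(g)\le\mathcal E(g)$$
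for all bounded locally Lipschitz $g$. One always has $\beta\le\lambda$. Mirror LSI means $\beta>0$, and it gives decay of the KL divergence at rate $2\beta$ [17, Proposition 1].

Our main result, Theorem 1, says that for every log-concave $\pi$,
$$\frac1\beta\asymp\sup_{0<\pi(A)\le1/2}\ \log\frac1{\pi(A)}\cdot\inf\Big\{t:\pi(A_t)\ge\tfrac54\pi(A)\Big\},$$
with universal constants. The same expansion property, required only of small sets, characterizes Mirror LSI for nonconvex potentials that are semiconvex relative to $\phi$. We then use this to relate Mirror LSI to the mirror PL inequality for $f$ itself (Theorem 2, Corollary 1 and Proposition 1).

## 2 Related Work

Chewi et al. [12] studied the dynamics under functional inequalities and obtained the mirror Poincaré inequality from the Brascamp-Lieb inequality. The entropic version of the latter can fail [6], so relative strong convexity does not imply Mirror LSI; see also [1, 11]. Sufficient conditions have been obtained from the Prékopa-Leindler inequality [6] and from curvature computations [18]. Recently Capdeville, Kim and Pal [9] gave Lyapunov conditions, under regularity and boundedness assumptions on $\nabla^2\phi$.

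Necessary and sufficient conditions are known on the line [5]. In general there are capacity criteria, which are themselves variational problems for $\mathcal E$ [4]. We know of no earlier geometric characterization for a given pair $(f,\phi)$ in higher dimension.

On Riemannian manifolds, a spectral gap forces metric neighborhoods to expand [16]. Under lower Ricci bounds, the Poincaré and Log-Sobolev inequalities are equivalent to isoperimetric ones, by work of Buser and Ledoux [19]; see also [21]. Theorem 1 is an analogue with no curvature hypothesis. Section 5 shows that its uniform bounds fail for the Riemannian perimeter.

In the Euclidean case, conditions of the type $f\lesssim1+|\nabla f|^2$, together with control of $\Delta f$, are classical sufficient conditions for LSI [10]. Chewi and Stromme [13] identified the PL constant with the low-temperature limit of the rescaled LSI constant.

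Our proofs borrow three ideas from optimal transport. The first is McCann's interpolation inequality [20], along the generalized geodesics of [2]; convexity of entropy along such curves also underlies [1]. The second is the first variation of the Kantorovich dual [15]. The third is transport under a density constraint [14]. The new step is to use a constrained Kantorovich potential in place of a distance function.

## 3 Notation and Assumptions

**Notation** Throughout, $\phi\in C^2(\Omega)$ with $\nabla^2\phi\succ0$, so $\nabla\phi$ is a $C^1$ diffeomorphism onto an open set. The measure $\pi=e^{-f}dx$ is a probability measure on $\Omega$. We write $D=D_\phi$ and $\|v\|_x^2=v^\top\nabla^2\phi(x)v$, and $\|\cdot\|_x^*$ denotes the dual norm. The symbols $\lesssim$ and $\asymp$ hide universal constants only. We call $f$ *coercive* if its sublevel sets are compact subsets of $\Omega$.

**Assumption 1** ($\gamma$-Relative Semiconvexity). *The function $f+\gamma\phi:\Omega\to\mathbb R$ is convex for some $\gamma\ge0$.*

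The case $\gamma=0$ covers all log-concave targets. The assumption also follows from each of the relative smoothness Assumptions 6 and 7 of [17]. It gives, for $\theta\in[0,1]$,
$$f(x+\theta(z-x))\le(1-\theta)f(x)+\theta f(z)+\gamma\theta D(z,x),\tag{2}$$
and, where $f$ is differentiable,
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-\gamma D(z,x).\tag{3}$$

The next assumption is needed only for the results of Section 4.2.

**Assumption 2** ($\zeta$-Self-Concordance). *The potential $f$ is $C^1$. The map $\phi$ is $C^3$ and of Legendre type, and $|\nabla^3\phi(x)[v,v,v]|\le2\zeta\|v\|_x^3$.*

Under Assumption 2, the ellipsoid $B(x,r)=\{z:\|z-x\|_x\le r\}$ lies in $\Omega$ when $\zeta r<1$. For $z$ in this ellipsoid [23],
$$(1-\zeta r)\|v\|_x\le\|v\|_z\le(1-\zeta r)^{-1}\|v\|_x.\tag{4}$$

We will use two consequences of Jensen's inequality,
$$\mathrm{Ent}_\pi(g^2)\ge\log\frac1{\pi(g\ne0)}\int g^2d\pi,\qquad\mathrm{Var}_\pi(g)\ge\pi(g=0)\int g^2d\pi.\tag{5}$$
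We also use Rothaus's lemma [3, Lemma 5.1.4]: for every $c\in\mathbb R$,
$$\mathrm{Ent}_\pi((g+c)^2)\le\mathrm{Ent}_\pi(g^2)+2\int g^2d\pi.\tag{6}$$

## 4 Characterization of Mirror LSI

### 4.1 Arbitrary Mirror Maps: Bregman Isoperimetry

Optimal transport maps for the cost $D(Tx,x)$ have the form $T=\nabla w\circ\nabla\phi$ with $w$ convex. Both directions of the characterization rest on the following property of such maps. The three lemmas of this section are proved in Appendix A, under Assumption 1.

**Lemma 1** (Straight-Line Interpolation). *Let $w:\mathbb R^d\to\mathbb R$ be convex, $T=\nabla w\circ\nabla\phi$, and $T_\theta=(1-\theta)\,\mathrm{id}+\theta T$ for $0<\theta<1$. After removing a null set from $\Omega$, the map $T_\theta$ is injective, obeys the change of variables formula, and satisfies $\det\nabla T_\theta\ge(1-\theta)^d$. If moreover $T_\#(\pi|_E)\le M\pi$ for a Borel set $E$, then for every Borel $\eta\ge0$,*
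$$\int_E\eta(T_\theta x)\,e^{-\gamma\theta D(Tx,x)}\,d\pi(x)\le M^\theta\int_{T_\theta(E)}\eta\,d\pi.\tag{7}$$

To deduce expansion from a functional inequality, one needs a test function adapted to $A$ and $A_t$. In a metric space one truncates the distance to $A$. Here the gradient of the Bregman distance admits no pointwise bound, and the next lemma supplies a substitute.

**Lemma 2** (Bregman Cutoff). *Let $A\subset\Omega$ be a nonempty Borel set, $t>0$, and $q=\pi(A_t\setminus A)$. There is a locally Lipschitz $g:\Omega\to[0,1]$ with*
$$g=1\text{ on }A,\qquad\pi(g>0)\le\pi(A)+2q,\qquad\mathcal E(g)\le2q\,(1/t+\gamma).$$

The support of $g$ may extend beyond $A_t$. Allowing this, while controlling the mass of the excess, is what keeps the dimension out of the estimate.

**Lemma 3** (Expansion Forces Energy). *Let $A\subset\Omega$ be compact with $p=\pi(A)>0$, and let $\gamma t\le1/10$. Suppose $\pi(F_t)\ge\frac54\pi(F)$ for every closed $F\subset A$. If $g:\Omega\to[0,1]$ is locally Lipschitz, equals $1$ on $A$, and has $\pi(g>0)\le1.03\,p$, then $\mathcal E(g)\ge p/(1600\,t)$.*

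For $K>0$ and $0<p_0\le1/2$, we say that $\pi$ is *$(K,p_0)$-expanding* if
$$\pi\big(A_{K/\log(1/\pi(A))}\big)\ge\tfrac54\pi(A)\quad\text{for every Borel }A\text{ with }0<\pi(A)\le p_0 .$$

**Theorem 1** (Mirror LSI Is Bregman Isoperimetry). *Under Assumption 1, Mirror LSI holds if and only if $\pi$ is $(K,p_0)$-expanding for some $K$ and $p_0$. More precisely:*

*(a) For every Borel $A$ with $0<p=\pi(A)\le1/2$ and every $t>0$,*
$$\pi(A_t\setminus A)\ge p\cdot\min\Big\{\frac14,\ \frac{t\max\{\lambda,\ \beta\log(1/p)\}}{10(1+\gamma t)}\Big\}.$$

*(b) If $\pi$ is $(K,p_0)$-expanding with $p_0\le e^{-10\gamma K}$, then $\lambda>0$ and*
$$\frac1\beta\lesssim K+\frac{\log(1/p_0)}\lambda .$$

*(c) If $\pi$ is log-concave, then*
$$\frac1\beta\asymp\inf\{K:\pi\text{ is }(K,\tfrac12)\text{-expanding}\},$$
$$\frac1\lambda\asymp\inf\{t:\pi(A_t)\ge\tfrac54\pi(A)\text{ whenever }\pi(A)\le\tfrac12\}.$$

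*Proof.* **Necessity.** For (a) we may assume $q=\pi(A_t\setminus A)\le p/4$. The function $g$ of Lemma 2 then has $\pi(g>0)\le3p/2\le3/4$ and $\int g^2d\pi\ge p$. By (5),
$$\mathrm{Var}_\pi(g)\ge\frac p4,\qquad\mathrm{Ent}_\pi(g^2)\ge p\log\frac2{3p}\ge\frac25\,p\log\frac1p .$$
Hence $\frac p5\max\{\lambda,\beta\log(1/p)\}\le\mathcal E(g)\le2q(1+\gamma t)/t$, which is (a).

If $\beta>0$, part (a) shows that $\pi$ is $(5/\beta,p_0)$-expanding with $p_0=\min\{1/2,e^{-5\gamma/\beta}\}$. When $\gamma=0$, it bounds the two infima in (c) by $5/(2\beta)$ and $5/(2\lambda)$.

**A rearrangement inequality.** Let $h(p)$ be either $\log(1/p)$ or $1$. Suppose that every set of mass $p\le p_0$ expands by $5/4$ at $t=K/h(p)$, and that $\gamma K/h(p_0)\le1/10$. Let $g\ge0$ be bounded and locally Lipschitz with $\pi(g>0)\le p_0$. Write $g^\downarrow(v)=\inf\{r\ge0:\pi(g>r)\le v\}$ for its decreasing rearrangement. We claim that
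$$\int_0^1g^\downarrow(v)^2\,h(v)\,dv\lesssim K\,\mathcal E(g).\tag{8}$$

Put $p_k=1.02^{-k}p_0$, $r_k=g^\downarrow(p_k)$ and $b_k=p_kh(p_k)$, so that $r_0=0$. If $r_{k+1}>r_k$, then $\pi(g>r_k)\le p_k$ and $\pi(g\ge r_{k+1})\ge p_{k+1}$. Choose a compact $A\subset\{g\ge r_{k+1}\}$ with mass in $[p_k/1.03,\,p_k]$. Since $h$ is nonincreasing, all closed subsets of $A$ expand at $t=K/h(\pi(A))$.

Apply Lemma 3 to $(g-r_k)/(r_{k+1}-r_k)$, truncated to $[0,1]$. This gives
$$(r_{k+1}-r_k)^2\,b_k\lesssim K\int_{\{r_k<g<r_{k+1}\}}(\|\nabla g\|_x^*)^2\,d\pi .$$
The right-hand sides sum to at most $K\mathcal E(g)$. Since $b_{j+n}\le(1+n)1.02^{-n}b_j$, we have
$$r_{k+1}\sqrt{b_k}\le\sum_{j\le k}(r_{j+1}-r_j)\sqrt{b_j}\cdot\sqrt{(1+k-j)\,1.02^{-(k-j)}} .$$
Young's convolution inequality yields $\sum_kr_{k+1}^2b_k\lesssim K\mathcal E(g)$. The integral in (8) over $[p_{k+1},p_k]$ is at most $2r_{k+1}^2b_k$, and $g^\downarrow=0$ on $[p_0,1]$. This proves (8).

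**Sufficiency.** For (b), take $h(p)=\log(1/p)$ and any $g$ with $\int g^2d\pi=1$. Let $a=p_0^{-1/2}$ and $g_1=(|g|-a)_+$, so that $\pi(g_1>0)\le p_0$. We have $|g|^\downarrow(v)^2\le1/v$, and $|g|^\downarrow\le2g_1^\downarrow$ wherever $|g|^\downarrow>2a$. Therefore
$$\mathrm{Ent}_\pi(g^2)\le\log(4a^2)+4\int_0^1g_1^\downarrow(v)^2\log\frac1v\,dv\le\log\frac4{p_0}+CK\,\mathcal E(g)\tag{9}$$
with $C$ universal.

Suppose $\lambda=0$. Then there are $g_n$ with mean $0$, variance $1$ and $\mathcal E(g_n)\to0$. By the Euclidean Poincaré inequality on compact convex subsets of $\Omega$, a subsequence converges to a constant in $L^2_{\rm loc}$. By (9) the $g_n^2$ are uniformly integrable, so the convergence holds in $L^2(\pi)$. The limit would be a constant with variance $1$, so in fact $\lambda>0$. Applying (9) and (6) to $g-\int g\,d\pi$ gives
$$\frac2\beta\le CK+\frac{2+\log(4/p_0)}\lambda,$$
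which proves (b).

Finally let $\gamma=0$ and $p_0=1/2$. Apply (8) to the positive and negative parts of $g-m$, where $m$ is a median of $g$. For either choice of $h$ this gives $1/\lambda\lesssim K$. Together with (b), it proves the remaining bounds in (c). $\square$

**Stability** Theorem 1 allows perturbations of the mirror map that do not preserve its Hessian. If $\pi$ is log-concave and $D_{\tilde\phi}\le aD_\phi+\delta$, then (c) gives $1/\tilde\lambda\lesssim a/\lambda+\delta$. For instance, suppose $\tilde\phi-\|x\|_2^2/2$ is $L$-Lipschitz. Then $1/\tilde\lambda\lesssim C_P+L^2$, where $C_P$ is the Euclidean Poincaré constant, however large $\nabla^2\tilde\phi$ may be.

### 4.2 Self-Concordant Mirror Maps: Gradient Domination

For self-concordant $\phi$, a covering argument reduces expansion to the growth of small ellipsoids, and that growth is governed by $\nabla f$. Fix $\ell>0$ with $\ell(\zeta+\sqrt\gamma)\le1/100$, and set
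$$\Gamma(x)=\|\nabla f(x)\|_x^*,\qquad P(x)=\log\frac1{\pi(B(x,\ell))},\qquad\Lambda=\sup_{x\in\Omega}\frac{P(x)}{(\Gamma(x)+d/\ell)^2}.$$
Thus $\Lambda$ is a PL constant in which $P$ plays the role of the optimality gap. Proofs for this section are in Appendix B.

**Theorem 2** (Pointwise Criterion). *Under Assumptions 1 and 2, Mirror LSI holds if and only if $\Lambda<\infty$. In that case*
$$\Lambda+\frac1\lambda\ \lesssim\ \frac1\beta\ \lesssim\ (d^2\Lambda+d\ell^2)\Big(1+\frac1{\lambda\ell^2}\Big).$$

With $1/\ell=100(\zeta+\sqrt\gamma+\sqrt\lambda)$, the two sides differ by a factor $O\big(d^2(1+(\zeta^2+\gamma)/\lambda)\big)$. For the qualitative question, $P$ can be replaced by $f$.

**Corollary 1** (Mirror LSI Is Mirror PL at Infinity). *Under Assumptions 1 and 2, Mirror LSI holds if and only if $f$ is coercive and, for some $a<\infty$,*
$$f(x)\le a\,\|\nabla f(x)\|^2_{[\nabla^2\phi(x)]^{-1}}\quad\text{outside a compact subset of }\Omega.\tag{10}$$

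In particular the gradient must be unbounded. This last conclusion does not need semiconvexity.

**Corollary 2** (Relative Lipschitzness Excludes Mirror LSI). *Under Assumption 2, if $\sup_x\|\nabla f(x)\|_x^*<\infty$, then $\beta=0$.*

*Remark.* It follows that Assumptions 1, 2 and 3 of [17] (self-concordance, Mirror LSI and relative Lipschitzness) cannot hold together for a Legendre mirror map. A discretization analysis that uses the first two has to accommodate unbounded relative gradients.

### 4.3 Gradient Domination Without Self-Concordance

A Lyapunov argument based on $f$ meets third derivatives of $\phi$ through the generator. Theorem 1 avoids them, so that (10) remains sufficient for very irregular mirror maps. The proof, in Appendix C, uses the Bregman proximal step that appears in the backward scheme of [17].

**Proposition 1** (Mirror PL Implies Mirror LSI). *Let $f\in C^2(\Omega)$ be coercive, with $-\gamma\nabla^2\phi\preceq\nabla^2f\preceq\gamma\nabla^2\phi$. Suppose that (10) holds and that $\|\nabla^2\phi\|_{op}\le e^{af}$ outside a compact set. Then Mirror LSI holds.*

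## 5 Examples

**A mirror map with a sharp bend.** Let $\pi$ be uniform on $(-1,1)$ and let $\phi(x)=x^2/2+\sqrt{x^2+\epsilon^2}$ with $\epsilon$ small. Since $\int\phi''\le4$, Cauchy-Schwarz gives $(\operatorname{osc}g)^2\le8\mathcal E(g)$. By (6), $\beta\gtrsim1$ uniformly in $\epsilon$.

However, the Riemannian perimeter of $(-1,0]$ is $\frac12\phi''(0)^{-1/2}\le\sqrt\epsilon/2$. So the Riemannian isoperimetric constant is not comparable to $\beta$, even for log-concave targets. Also, for $A=(-1,-\sqrt\epsilon\,]$ one has $A_t\subset(-1,2t)$. Hence the linear dependence on $t$ in Theorem 1(a) cannot be improved.

**Barriers.** Let $\phi\ge1$ be a $\nu$-self-concordant barrier on a bounded domain, and let $\pi\propto\exp(-\phi^k)$ with real $k\ge1$. Outside a compact set, $1/2\le\|\nabla\phi\|_x^*\le\sqrt\nu$ [23]. By Corollary 1, Mirror LSI holds exactly when $k\ge2$.

**Newton Langevin.** Let $\phi=f$ be self-concordant and of Legendre type. Corollary 1 says that the entropic Brascamp-Lieb inequality holds, with some constant, exactly when $f$ is coercive and bounded outside a compact set by a multiple of its squared Newton decrement.

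## 6 Discussion

Theorem 1 characterizes Mirror LSI for all relatively semiconvex potentials. It determines the constant up to a universal factor in the log-concave case. For $\gamma>0$, the quantitative converse also involves the Poincaré constant, which records the barriers between modes. We make no claim for potentials with no relative semiconvexity. There a neighborhood can jump over a thin wall that the diffusion rarely crosses.

Two questions remain. We do not know the best power of $d$ in Theorem 2. We also do not know whether, for a general mirror map, it suffices to test expansion on convex sets, at a cost polynomial in $d$.

## A Proofs for Section 4.1: Bregman Isoperimetry

*Proof of Lemma 1.* By Alexandrov's theorem [25, Theorem 14.25], $\partial w$ is differentiable almost everywhere. Since $\nabla\phi$ is a $C^1$ diffeomorphism, $T$ is differentiable on a set of full measure, with
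$$\nabla T(x)=\nabla^2w(\nabla\phi(x))\,\nabla^2\phi(x).$$
We restrict all maps to this set. They are then countably Lipschitz, and the area formula applies [26, §3.1.8 and §3.2].

The eigenvalues of $\nabla T$ are real and nonnegative. The arithmetic-geometric mean inequality therefore gives
$$\det\nabla T_\theta\ge\max\{(1-\theta)^d,\ (\det\nabla T)^\theta\}.$$
For $x\ne x'$, monotonicity of $\nabla w$ and strict convexity of $\phi$ give
$$\langle T_\theta x-T_\theta x',\ \nabla\phi(x)-\nabla\phi(x')\rangle>0 .$$
So $T_\theta$ is injective.

Now suppose $T_\#(\pi|_E)\le M\pi$. For every Borel $E'\subset E$,
$$\pi(E')\le M\pi(T(E'))\le M\int_{E'}e^{-f(Tx)}\det\nabla T(x)\,dx .$$
Thus $e^{-f(x)}\le Me^{-f(Tx)}\det\nabla T(x)$ almost everywhere on $E$. Combining this with (2),
$$e^{-f(T_\theta x)}\det\nabla T_\theta(x)\ge e^{-\gamma\theta D(Tx,x)}M^{-\theta}e^{-f(x)} .$$
Multiply by $\eta(T_\theta x)$, integrate over $E$ and change variables to obtain (7). $\square$

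*Proof of Lemma 2.* We first work on a compact convex body $Q\subset\Omega$ that meets $A$.

**Step 1: an obstacle problem.** For $z\in Q$ define
$$\psi_0(z)=\sup_{x\in A\cap Q}\,(t-D(z,x))_+ .$$
This function is Lipschitz, takes values in $[0,t]$, and vanishes outside $A_t$. For $\psi\in C(Q)$ and $x\in Q$, let
$$\psi^c(x)=\min_{z\in Q}\,[D(z,x)+\psi(z)]\le\psi(x).$$
We maximize
$$\Phi(\psi)=\int_Q(\psi^c-2\psi)\,d\pi\quad\text{over all }\psi\in C(Q)\text{ with }\psi\ge\psi_0 .$$

Replacing $\psi$ by $\min(\psi,t)$ does not decrease $\Phi$. Indeed, its transform is $\min(\psi^c,t)$, and $(\psi^c-t)_+\le(\psi-t)_+$. Next, replacing $\psi$ by
$$\max\Big\{\psi_0,\ \sup_{x\in Q}\,[\psi^c(x)-D(\cdot,x)]\Big\}$$
does not increase $\psi$ and does not decrease $\psi^c$. The functions obtained in this way are uniformly bounded and uniformly Lipschitz. By Arzelà-Ascoli there is a maximizer $\psi$ with $\psi_0\le\psi\le t$.

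Put $u=\psi^c$. Then $u$ is Lipschitz and $0\le u\le\psi\le t$. Also $u=t$ on $A\cap Q$, because $\psi\ge\psi_0$. Let $w(y)=\max_{z\in Q}[\langle y,z\rangle-\phi(z)-\psi(z)]$, a convex function. Then
$$u(x)=\langle x,\nabla\phi(x)\rangle-\phi(x)-w(\nabla\phi(x)).\tag{11}$$
For almost every $x$, the minimizer defining $u(x)$ is unique and equals $Tx=\nabla w(\nabla\phi(x))\in Q$. At such points,
$$\nabla u(x)=\nabla^2\phi(x)(x-Tx),\qquad D(Tx,x)\le t.\tag{12}$$
Let $E=\{x\in Q:0<u(x)<t\}$. The gradient of $u$ vanishes almost everywhere on $Q\setminus E$, so $T=\mathrm{id}$ almost everywhere there.

**Step 2: the mass that moves.** For $\chi\in C(Q)$, uniqueness of the minimizer and dominated convergence give
$$\frac d{d\epsilon}\Big|_{\epsilon=0}\Phi(\psi+\epsilon\chi)=\int_Q\chi(Tx)\,d\pi-2\int_Q\chi\,d\pi .$$
All nonnegative perturbations are admissible. So are small perturbations of either sign that are compactly supported in the relatively open set $\{\psi>\psi_0\}$. Hence $T_\#(\pi|_Q)\le2\pi$, with equality on $\{\psi>\psi_0\}$.

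Let $S=\{\psi>0\}\setminus A_t$, which is a subset of $\{\psi>\psi_0\}$. Since $u\le\psi$ and $E\cap A=\emptyset$, we have $E\subset S\cup(A_t\setminus A)$. Up to a null set, $T^{-1}(S)\cap Q\subset S\cup E$. Therefore
$$2\pi(S)=\pi(T^{-1}(S)\cap Q)\le\pi(S)+q .$$
It follows that $\pi(S)\le q$, and so
$$\pi(E)\le2q,\qquad\pi(\{x\in Q:u(x)>0\})\le\pi(A)+2q .$$

**Step 3: the energy.** The map $T_\theta$ sends $Q$ into $Q$, is injective, and fixes almost every point of $Q\setminus E$. Thus $T_\theta(E)\subset E$ up to a null set. Applying (7) with $M=2$ and $\eta=t-u$ gives
$$\int_E\eta(T_\theta x)\,e^{-\gamma\theta D(Tx,x)}\,d\pi\le2^\theta\int_E\eta\,d\pi .$$
The two sides agree at $\theta=0$. Since $\eta$ is Lipschitz, we may compare right derivatives there by dominated convergence. By (12), $\langle\nabla\eta,Tx-x\rangle=(\|\nabla u\|_x^*)^2$. We obtain
$$\int_Q(\|\nabla u\|_x^*)^2d\pi\le\int_E\eta\cdot\big(\log2+\gamma D(Tx,x)\big)\,d\pi\le2q\,t\,(1+\gamma t).$$
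So $u/t$ has the required properties on $Q$.

**Step 4: exhaustion.** Let $Q$ run through an increasing sequence whose interiors cover $\Omega$. By (11) and $0\le u\le t$, the corresponding convex functions $w$ are eventually uniformly bounded on each compact subset of the open set $\nabla\phi(\Omega)$. They are therefore locally equi-Lipschitz there, and the functions $u$ are locally equi-Lipschitz on $\Omega$.

A subsequence of $u/t$ converges locally uniformly to a locally Lipschitz $g$, and the gradients converge weakly in $L^2_{\rm loc}$. Clearly $g=1$ on $A$. The support bound passes to the limit by Fatou's lemma, and the energy bound by weak lower semicontinuity. $\square$

*Proof of Lemma 3.* We use Strassen's theorem [24] in the following form. Let $\mathcal R\subset X\times Y$ be a closed relation between Polish spaces. Let $\mu_1,\mu_2$ be finite measures with $\mu_1(F)\le\mu_2(\mathcal R(F))$ for all closed $F\subset X$. Then some measure on $\mathcal R$ has first marginal $\mu_1$ and second marginal at most $\mu_2$. (Unequal masses reduce to equal masses by adding to $X$ one point related to all of $Y$.)

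Apply this to $\{(x,z)\in A\times\Omega:D(z,x)\le t\}$. We obtain a coupling of $\pi|_A$ with a measure $\mu\le\frac45\pi$, of total cost $\int D(z,x)\le tp$. Since $A$ is compact and $\phi$ is strictly convex, $\mu$ is carried by a bounded set on which $\phi$ is bounded.

The cost $D(z,x)$ differs from $-\langle\nabla\phi(x),z\rangle$ by functions of one variable. Brenier's theorem [7], applied to $(\nabla\phi)_\#(\pi|_A)$ and $\mu$, therefore gives a convex $w:\mathbb R^d\to\mathbb R$ such that $T=\nabla w\circ\nabla\phi$ satisfies
$$T_\#(\pi|_A)=\mu,\qquad\int_AD(Tx,x)\,d\pi\le tp .$$

Let $\omega(x)=e^{-\gamma D(Tx,x)/2}$. Then $\int_A\omega\,d\pi\ge(1-\gamma t/2)p\ge0.95\,p$. By (7),
$$(T_\theta)_\#(\omega\,\pi|_A)\le(4/5)^\theta\,\pi\quad\text{for }0\le\theta\le1/2.\tag{13}$$
In particular $\int_A\omega\,g(T_{1/2}x)\,d\pi\le\sqrt{4/5}\cdot1.03\,p\le0.925\,p$.

By (13), $g$ is differentiable at $T_\theta x$ for almost every $(\theta,x)$. Since $g=1$ on $A$,
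$$\frac p{40}\le\int_A\omega\,[g(x)-g(T_{1/2}x)]\,d\pi\le\int_0^{1/2}\!\!\int_A\omega\,\|\nabla g(T_\theta x)\|^*_{T_\theta x}\,\|Tx-x\|_{T_\theta x}\,d\pi\,d\theta .$$
Taylor's formula gives
$$D(Tx,x)=\int_0^1(1-\theta)\|Tx-x\|^2_{T_\theta x}\,d\theta\ge\frac12\int_0^{1/2}\|Tx-x\|^2_{T_\theta x}\,d\theta .$$
By Cauchy-Schwarz and (13), we conclude that $p/40\le(\mathcal E(g)/2)^{1/2}(2tp)^{1/2}$. $\square$

## B Proofs for Section 4.2: Gradient Domination

By (4) and the choice of $\ell$, for $z\in B(x,10\ell)$ the norms at $x$ and $z$ agree within a factor $9/8$. For such $z$ we also have $D(z,x)\le\frac23\|z-x\|_x^2$ and $\gamma D(z,x)\le1/100$.

**Lemma 4** (Growth of Ellipsoids). *For $0<r\le\ell$,*
$$\pi(B(x,\ell))\le2\,(\ell/r)^d\,e^{\ell\Gamma(x)}\,\pi(B(x,r)).$$

*Proof.* For $z\in B(x,\ell)$, inequalities (2) and (3) give
$$f\big(x+\tfrac r\ell(z-x)\big)\le f(z)+\ell\Gamma(x)+\gamma D(z,x).$$
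Change variables by this homothety. $\square$

*Proof of Theorem 2.* **Lower bound.** Fix $x$. Let $k=4(\Gamma(x)+d/\ell)$ and
$$g(z)=\big(e^{k(\ell-\|z-x\|_x)}-1\big)_+.\tag{14}$$
On $B(x,\ell/2)$ we have $g\ge e^{k\ell/2}-1$, so Lemma 4 gives $\int g^2d\pi\ge\pi(B(x,\ell))$. On $B(x,\ell)$ we have $\|\nabla g\|_z^*\le\frac98k(g+1)$. Hence $\mathcal E(g)\lesssim k^2\int g^2d\pi$. By (5), $\beta P(x)\lesssim k^2$. Thus $\Lambda\lesssim1/\beta$, and $1/\lambda\le1/\beta$ always holds.

**Upper bound.** Suppose $\Lambda<\infty$, and put $a=\Lambda+\ell^2/d$. We will choose a large universal constant $C_1$, and then a much larger one $C_2$. Let $A$ have mass $p=e^{-s}$, where
$$s\ge s_0:=C_2^2\,a\,d^2/\ell^2\ge C_2^2\,d .$$
Set $r=C_2d\sqrt{a/s}\le\ell$. We claim that for every $x\in\Omega$,
$$\pi(B(x,5r))\ge2\cdot24^d\,\min\{\pi(B(x,r)),\,p\}.\tag{15}$$

*Case 1: $\Gamma\ge C_1d/r$ on $B(x,3r)$.* Let $x'$ minimize $f$ on $B(x,r)$. Let $z$ minimize
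$$f(z)+\frac{C_1d}{2r}\|z-x'\|_x\quad\text{over }\|z-x'\|_x\le2r .$$
An interior minimizer would have $\Gamma(z)\le\frac98\cdot\frac{C_1d}{2r}$, which is excluded. So $\|z-x'\|_x=2r$, and $f(z)\le f(x')-C_1d$. By (2), every $y\in B(x,r)$ satisfies
$$f((y+z)/2)\le f(y)-C_1d/2+1 .$$
These midpoints lie in $B(x,2r)$. Hence $\pi(B(x,2r))\ge2^{-d}e^{C_1d/2-1}\pi(B(x,r))$, which gives (15) for large $C_1$.

*Case 2: $\Gamma(y)<C_1d/r$ for some $y\in B(x,3r)$.* The definition of $\Lambda$ gives
$$P(y)\le a(C_1+1)^2d^2/r^2=(C_1+1)^2s/C_2^2 .$$
Since $a\ge\ell^2/d$ and $s\ge C_2^2d$, we have $d\ell/r\le\sqrt{sd}/C_2\le s/C_2^2$. Lemma 4 then yields
$$\log\frac1{\pi(B(y,r))}\le P(y)+(C_1+1)\frac{d\ell}r\le\frac s2$$
for large $C_2$. Since $B(y,r)\subset B(x,5r)$ and $e^{s/2}\ge2\cdot24^d$, this gives (15).

Now choose a maximal family of points $x_i\in A$ whose ellipsoids $B(x_i,r/3)$ are disjoint. By (4), the ellipsoids $B(x_i,r)$ cover $A$. If $z\in B(x_i,5r)$, then $B(x_i,r/3)$ lies in $B(z,6r)$ and contains a translate of $B(z,r/4)$. Comparing volumes, no point belongs to more than $24^d$ of the ellipsoids $B(x_i,5r)$. These ellipsoids all lie in $A_{25r^2}$, so (15) gives
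$$\pi(A_{25r^2})\ge2\sum_i\pi(A\cap B(x_i,r))\ge2p .$$

Thus $\pi$ is $(K,e^{-s_0})$-expanding with $K=25C_2^2d^2a$. Moreover $10\gamma K=250\gamma\ell^2s_0\le s_0$. Theorem 1(b) gives $\lambda>0$ and $1/\beta\lesssim K+s_0/\lambda$, which is the stated bound. $\square$

To compare $P$ with $f$, fix $o\in\Omega$ and let $R(x)$ be the Riemannian distance from $o$ to $x$ in the Hessian metric. By (4), each compact ellipsoid $B(x,\ell)$ contains the metric ball of radius $\ell/2$ about $x$ and lies in the one of radius $2\ell$. The metric is therefore complete (see also [22]), and the sets $\{R\le c\}$ are compact by the Hopf-Rinow theorem [8]. In the rest of the paper, $C$ and $c$ may depend on $f,\phi,\ell,o$ and $d$, but not on $x$.

**Lemma 5** (Mass and Potential). *For every $x\in\Omega$,*
$$f(x)-\ell\Gamma(x)-C(1+R(x))\le P(x)\le f(x)_++C(1+R(x)).$$

*Proof.* By (4), local norms change by a factor of at most $e^{\zeta L}$ along a path of length $L$. Integrating along paths from $o$ to $x$ shows that $\|x-o\|_o$ and $\|\nabla\phi(x)-\nabla\phi(o)\|_o^*$ are at most $R(x)e^{\zeta R(x)}$. Consequently, for $z\in B(o,\ell)$, the quantities $\|z-x\|_x$, $D(z,x)$ and $\operatorname{vol}B(x,\ell)$ are all at most $e^{C(1+R(x))}$.

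The lower bound on $P$ follows from (3) and the volume bound. For the upper bound, take $\theta=e^{-C(1+R(x))}$ with $C$ large. The set $(1-\theta)x+\theta B(o,\ell)$ lies in $B(x,\ell)$ and has volume $c\theta^d$. By (2), $f\le f(x)_++C$ on it. $\square$

*Proof of Corollary 1.* Suppose $\beta>0$. Since $\|\nabla R\|_x^*\le1$, the Herbst argument [3, §5.4] gives $\pi(R\ge v)\le Ce^{-cv^2}$ for $v\ge0$. Hence $P\ge cR^2-C$. By the upper bound in Lemma 5, $f_+\ge cR^2-C$ with new constants. So $f$ is coercive, and $R=O(\sqrt f)$ outside a compact set. The lower bound in Lemma 5, together with $\Lambda<\infty$, now gives $f\le C(1+\Gamma^2)$. Since $f$ is coercive, (10) follows.

Conversely, suppose $f$ is coercive and satisfies (10). Choose $b,\kappa>0$ such that $\|\nabla\sqrt f\|^*_x>\kappa$ on $\{f\ge b\}$. Given $x$, let $z$ minimize
$$\sqrt{\max(f,b)}+\kappa\,\mathrm{dist}(x,\cdot)$$
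over $\Omega$. A minimizer exists by coercivity. If $f(z)>b$, a small step against the gradient would lower this function, so $f(z)\le b$. Comparing with the value at $x$ gives $\kappa\,\mathrm{dist}(x,z)\le\sqrt{\max(f(x),b)}$.

Since $\{f\le b\}$ is compact, we get $R\le C(1+\sqrt{f_+})$. Lemma 5 and (10) then give $P\le C(1+f_+)\le C(1+\Gamma^2)$. So $\Lambda<\infty$, and Theorem 2 applies. $\square$

*Proof of Corollary 2.* Take $\ell>0$ with $\zeta\ell\le1/100$. The oscillation of $f$ on $B(x,\ell)$ is bounded uniformly in $x$, so $\pi(B(x,\ell))\le C\pi(B(x,\ell/2))$. The test function (14), with $k$ a large constant, then gives $\beta P(x)\le C$ for all $x$.

The space $\Omega$ is complete and noncompact, so $R$ is unbounded. Hence there are infinitely many disjoint ellipsoids $B(x,\ell)$. It follows that $P$ is unbounded, and $\beta=0$. $\square$

## C Proof for Section 4.3: Gradient Domination Without Self-Concordance

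*Proof of Proposition 1.* For large $m$, we have $\|\nabla^2\phi\|_{op}+\|\nabla^2f\|_{op}\le e^{C_0m}$ on the compact set $\{f\le m+1\}$, with $C_0>0$ independent of $m$. Set
$$\epsilon=\frac1{2(C_0d+1)},\qquad M=2d+6,\qquad K=\frac{16aM^2}\epsilon .$$
Let $\pi(A)=e^{-s}$ with $s$ large, and put $m=\epsilon s$ and $t=K/s$. We show that $\pi(A_t)\ge2\pi(A)$. Theorem 1 then finishes the proof.

*Case 1: some $x\in A$ has $f(x)\le m$.* Consider the half-ball
$$\{z:\ \|z-x\|_2\le e^{-C_0m},\ \langle\nabla f(x),z-x\rangle\le0\}.$$
Along any of its radii, Taylor's formula gives $f\le m+1/2$ for as long as the radius stays in $\{f\le m+1\}$. By continuity and compactness, the whole half-ball lies in that sublevel set. On it, $D(z,x)\le e^{-C_0m}<t$. Its mass is at least $c\,e^{-(C_0d+1)m}=c\,e^{-s/2}\ge2e^{-s}$.

*Case 2: $f>m$ on $A$.* Split $A$ into the sets $A^j=A\cap\{jM\le f<(j+1)M\}$, and fix $x\in A^j$. For $\tau\ge0$ with $\gamma\tau<1$, let $z_\tau$ minimize the strictly convex function $\tau f+D(\cdot,x)$. Thus $z_0=x$, and for $\tau>0$ the minimizer exists by coercivity. The implicit function theorem and (10) give
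$$\frac d{d\tau}f(z_\tau)=-\nabla f^\top(\nabla^2\phi+\tau\nabla^2f)^{-1}\nabla f\,\Big|_{z_\tau}\le-\frac{f(z_\tau)}{2a}\le-\frac m{4a}$$
as long as $f(z_\tau)\ge m/2$.

Therefore $z_\tau$ reaches the compact level set $Z_j=\{f=(j-1)M\}$ at some $\tau\le8aM/m$. For large $s$ this $\tau$ is in the permitted range. By optimality,
$$D(z_\tau,x)\le\tau\,(f(x)-f(z_\tau))\le2M\tau\le t .$$

Let $Tx$ minimize $D(\cdot,x)$ over $Z_j$, so that $D(Tx,x)\le t$. Almost everywhere, $T=\nabla w\circ\nabla\phi$ with $w(y)=\max_{z\in Z_j}[\langle y,z\rangle-\phi(z)]$. The midpoint $T_{1/2}x$ lies in $A_t$, because $D(\cdot,x)$ is convex.

Applying (2) to $f$ and to $-f$ shows that $f(T_{1/2}x)$ is within $\gamma t/2\le1$ of $\frac12(f(x)+f(Tx))$. Hence
$$(j-\tfrac12)M-1\le f(T_{1/2}x)\le\min\{jM+1,\ f(x)-M/2+1\}.$$
These bounds show that the images of different $A^j$ are disjoint. By Lemma 1, the image of $A^j$ has mass at least
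$$2^{-d}e^{M/2-1}\pi(A^j)\ge2\pi(A^j).$$
Summing over $j$ gives $\pi(A_t)\ge2\pi(A)$. $\square$
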